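\documentclass[11pt]{article}
\usepackage{fullpage,parskip}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\xv}{\bm{x}}
\newcommand{\yv}{\bm{y}}
\newcommand{\zv}{\bm{z}}
\newcommand{\cv}{\bm{c}}
\newcommand{\uv}{\bm{u}}
\newcommand{\Xv}{\bm{X}}
\newcommand{\Yv}{\bm{Y}}
\newcommand{\Cv}{\bm{C}}
\newcommand{\Uv}{\bm{U}}
\newcommand{\xvh}{\hat{\bm{x}}}
\newcommand{\ex}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Poiss}{\mathrm{Poisson}}
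\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Denoising via Lossy Compression:\\ Exact limits for every memoryless noise model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Compression-based denoising recovers a signal from noisy data with the help of a lossy code for the signal class. Zafari, Chen and Jalali bounded the error of such a denoiser in terms of the rate $R$ and the distortion $\delta$ of the code. In this work, we find the best possible bound of this kind. It is a single-letter formula that covers every memoryless noise model and every confidence level. For each code and each length $n$, some denoiser meets the bound with no remainder term. Conversely, there are long codes for which no denoiser does better. For Gaussian noise of variance $\sigma_z^2$, we reduce the formula to a maximum over three scalars. At a fixed confidence level, the optimal squared error per symbol is asymptotically
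\[
\sigma_z^2\Big(1-2^{-2R/n}\,\frac{\sigma_z^2}{\sigma_z^2+\delta}\Big).
\]
We also find the exact worst-case error of the maximum likelihood denoiser, which is four times larger when $\delta=0$. For Poisson noise, we replace the known excess error of order $\sqrt{R/(n\alpha)}$ by one of order $R/(n\alpha)$, with the optimal constant. Finally, we show that one denoiser attains the Gaussian limit for all codes at once, including codes learned from the noisy input.
\end{abstract}

\section{Introduction}

\paragraph{Background and motivation} A signal $\xv\in\R^n$ passes through a memoryless channel, and we observe $\yv\sim\prod_{i=1}^n p(y_i\mid x_i)$. Suppose that our only knowledge of $\xv$ is that a given lossy code describes it with $R$ bits at mean squared distortion $\delta$. How accurately can $\xv$ be recovered?

Zafari, Chen and Jalali~\cite{zcj} analyzed the maximum likelihood (ML) denoiser $\xvh_{\rm ML}$, which outputs the most likely codeword. Under additive white Gaussian noise (AWGN) of variance $\sigma_z^2$, their main theorem states that, for $\eta\in(0,1)$ and with probability at least $1-2^{-\eta R+2}$,
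\begin{equation}\label{eq:zcj}
\frac1{\sqrt n}\|\xv-\xvh_{\rm ML}\|_2\le\sqrt\delta+2\sigma_z\sqrt{\frac{(2\ln2)R}{n}}\,(1+2\sqrt\eta).
\end{equation}
Averaging codewords does better. The $Q$-aggregate $\xvh_Q$ of any $2^R$ vectors $\cv$ satisfies, with probability at least $1-\eps$~\cite[Corollary 3.1]{drz},
\begin{equation}\label{eq:qagg}
\frac1n\|\xv-\xvh_Q\|_2^2\le\min_{\cv}\frac1n\|\xv-\cv\|_2^2+\frac{4\sigma_z^2}{n}\ln\frac{2^R}{\eps}.
\end{equation}
These guarantees have two limitations.
\begin{enumerate}
\item Positive rates: Image codes spend a number of bits proportional to $n$. At half a bit per pixel, both bounds are worse than the error of the noisy image itself.
\item Optimality: The matching lower bounds~\cite{tsybakov} are up to constant factors. They do not say how many decibels a code of given rate and distortion can be guaranteed to gain.
\end{enumerate}

\paragraph{From upper bounds to exact limits} We show that the question above has an exact answer. It is the value of an estimation problem for a single symbol, with one constraint for the rate, one for the distortion and one for the confidence level.

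\paragraph{Paper contributions}
\begin{itemize}
\item \textbf{The optimal guarantee for every memoryless channel.} Theorem~\ref{thm:main} gives a finite-sample upper bound and an asymptotically matching converse, at every positive rate, every distortion and every error exponent.
\item \textbf{The solution for Gaussian noise.} Theorem~\ref{thm:awgn} evaluates the bound. It improves on both \eqref{eq:zcj} and the guarantee that \eqref{eq:qagg} gives at distortion $\delta$. Theorem~\ref{thm:ml} sharpens \eqref{eq:zcj} for the ML denoiser itself and shows how much that denoiser loses.
\item \textbf{Poisson noise and learned codes.} Theorem~\ref{thm:poisson} gives a Poisson bound with optimal constants and no lower bound on the intensities. Theorem~\ref{thm:zs} removes the need to know the code, its rate or its distortion under AWGN.
\end{itemize}

\section{Related work}

\paragraph{Compression-based denoising} Donoho~\cite{donoho}, Weissman and Ordentlich~\cite{wo}, and Song, \"Ozg\"ur and Weissman~\cite{sow} study the asymptotic loss of an optimal compressor applied to a noisy stationary source. Our setting, with a deterministic signal and an arbitrary code, is that of~\cite{zcj}. Nguyen, Nguyen and Bose~\cite{nnb} carry \eqref{eq:zcj} over to codes with a perception constraint, with the same rate term.

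\paragraph{Aggregation} A codebook is a dictionary in the sense of model selection aggregation. The remainder $4\sigma_z^2\ln(2^R)/n$ goes back to Leung and Barron~\cite{lb} in expectation, and holds with high probability by~\cite{drz}. Later work localizes it~\cite{mvz} and allows the dictionary to contain shrinkage estimators~\cite{ds}. For Poisson data, penalized likelihood is known to achieve a Hellinger risk that is linear in the description length~\cite{kn}. These results identify the order of the error at low rates, but not its value at a positive rate.

\paragraph{Information and estimation} Two endpoints of our Gaussian formula are classical. At zero rate it is Pinsker's risk $\sigma_z^2\delta/(\sigma_z^2+\delta)$ for a ball~\cite{pinsker}. At zero distortion it is the minimum mean squared error (MMSE) of a capacity-achieving code just below its decoding threshold~\cite{mgs,bs}. The Gaussian upper bound in expectation can also be deduced from Stam's inequality~\cite{stam} and the minimax theorem. To our knowledge, the formula for general channels and the exact dependence on the confidence level are new.

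Our proofs borrow several ideas. Merhav~\cite{merhav} observed that minimizing an exponential moment amounts to Bayes estimation under a tilted law. Bounding a risk by the chain rule over a covering is due to Yang and Barron~\cite{yb}. Our converse is a variant of soft covering~\cite{wyner,cuff}, followed by the usual change of measure. The Gaussian evaluation uses Talagrand's inequality~\cite{talagrand}, in the spirit of transport proofs of the entropy power inequality~\cite{rioul}. The Poisson evaluation discretizes the relation between divergence and estimation in~\cite{aw}.

\section{Compression-based denoising: Exact limits}

\paragraph{Lossy compression} Signal entries lie in a Borel set $\Xc\subset\R$. The channel maps $x\in\Xc$ to a law $W_x$ on $\R$, with a jointly measurable density $p(y\mid x)$ with respect to a $\sigma$-finite measure. We write $W_{\xv}=\prod_iW_{x_i}$, and use $\P_{\xv}$ and $\E_{\xv}$ when $\yv\sim W_{\xv}$.

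A code for $\Qc\subset\Xc^n$ has rate $R$ and distortion $\delta$ if its codebook $\Cc\subset\R^n$ has at most $2^R$ elements and each $\xv\in\Qc$ is reconstructed with squared error at most $n\delta$. In that case
\[
\Qc\subset\Bc:=\Big\{\xv\in\Xc^n:\ \min_{\cv\in\Cc}\|\xv-\cv\|_2^2\le n\delta\Big\}.
\]
We measure the rate and the failure probability $\eps\in(0,1)$ in nats per symbol:
\begin{equation}\label{eq:rE}
r=\frac{R\ln2}{n},\qquad E=\frac{\ln(1/\eps)}{n}.
\end{equation}
The choice $\eps=2^{-\eta R}$ corresponds to $E=\eta r$.

\paragraph{Compression-based denoising} A denoiser is any measurable map $\xvh=\phi(\yv)$. Its output need not be a codeword. Our upper bound is attained by a solution of the convex program
\begin{equation}\label{eq:denoiser}
\phi\in\argmin_{\phi}\ \sup_{\xv\in\Bc}\ \E_{\xv}\exp\big(\lambda\|\xv-\phi(\yv)\|_2^2\big)
\end{equation}
for a suitable $\lambda>0$, or by its limiting form as $\lambda\to\infty$. This denoiser depends on $\Cc$, $\delta$, $\eps$ and the channel.

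\paragraph{Theoretical analysis} Write $\mmse(X\mid S)=\E\|X-\E[X\mid S]\|_2^2$. For $r,\delta,E\ge0$, define
\begin{equation}\label{eq:V}
V(r,\delta,E)=\sup\ \mmse(X\mid Y,U),
\end{equation}
where the supremum is over all joint laws of $(U,C,X,Y)$ such that
\begin{equation}\label{eq:feasible}
I(C;Y\mid U)\le r,\qquad \E(X-C)^2\le\delta,\qquad \E\,\KL(P_{Y\mid U,C,X}\,\|\,W_X)\le E.
\end{equation}
Here $U$ takes values in a standard Borel space, $C$ and $Y$ are real, and $X\in\Xc$ has a finite second moment. The function $V$ is nondecreasing. It is also concave, since a time-sharing label can be added to $U$. The proofs of all results are in Appendix~\ref{app}.

\begin{theorem}\label{thm:main}
Consider any memoryless channel as above.
\begin{enumerate}
\item[(a)] For every $n$, every code of rate $R$ and distortion $\delta$, and every $\eps\in(0,1)$, there is a denoiser such that, for all $\xv\in\Bc$,
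\[
\frac1n\|\xv-\xvh\|_2^2\le V(r,\delta,E)
\]
with probability at least $1-\eps$, where $r$ and $E$ are given by \eqref{eq:rE}. There is also a denoiser with $\frac1n\E_{\xv}\|\xv-\xvh\|_2^2\le V(r,\delta,0)$ for all $\xv\in\Bc$.
\item[(b)] Fix $r>0$, $\delta\ge0$, $E\ge0$ and $0\le v<V(r,\delta,E)$. There are classes $\Qc_n\subset\Xc^n$, with codes of rate $nr/\ln2$ and distortion $\delta$, for which
\[
p_n:=\inf_{\xvh}\sup_{\xv\in\Qc_n}\P_{\xv}\Big(\frac1n\|\xv-\xvh\|_2^2>v\Big)
\]
satisfies $p_n\to1$ if $E=0$, and $\ex^{nE}p_n\to\infty$ if $E>0$. The infimum includes randomized denoisers.
\end{enumerate}
\end{theorem}

Thus $V$ is the smallest function of $(r,\delta,E)$ that can serve as a guarantee for all codes. We next compute it under AWGN, where $\Xc=\R$ and $W_x=\Nc(x,\sigma_z^2)$. Let
\[
\kappa=\ex^{-r}=2^{-R/n},\qquad \rho=\sqrt{1-\kappa^2},\qquad q=\sqrt\delta/\sigma_z.
\]

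\begin{theorem}\label{thm:awgn}
Under AWGN,
\begin{equation}\label{eq:VG}
V(r,\delta,E)=\sigma_z^2\max\big\{a^2+b^2+s^2-m(a,b,s)^2\big\},\qquad
m(a,b,s)=\kappa\,\frac{s^2-b(q-b)}{\sqrt{s^2+(q-b)^2}}-\rho a,
\end{equation}
where the maximum is over $a\ge0$, $0\le b\le q$ and $s>0$ with $a^2+b^2+s^2-1-\ln s^2\le2E$. In particular,
\[
V(r,\delta,0)=\sigma_z^2\Big(1-\ex^{-2r}\frac{\sigma_z^2}{\sigma_z^2+\delta}\Big).
\]
\end{theorem}

The following consequence is easier to compare with earlier bounds.

\begin{corollary}[AWGN, explicit bounds]\label{cor}
For every code of rate $R$ and distortion $\delta$ and every $\xv\in\Bc$, the denoiser of Theorem~\ref{thm:main}(a) satisfies, with probability at least $1-\eps$, both
\begin{align}
\frac1{\sqrt n}\|\xv-\xvh\|_2&\le\sigma_z\sqrt{1-2^{-2R/n}\frac{\sigma_z^2}{\sigma_z^2+\delta}}+\sigma_z\sqrt{\frac{2\ln(1/\eps)}{n}},\label{eq:cor1}\\
\frac1n\|\xv-\xvh\|_2^2&\le\delta+\sigma_z^2\big(\rho+\sqrt{2E}\big)^2.\label{eq:cor2}
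\end{align}
\end{corollary}

The first term of \eqref{eq:cor1} is below $\sigma_z$ at every rate and distortion, and by Theorem~\ref{thm:main}(b) it cannot be reduced. For $r>0$ we have $\rho^2<2r$, so the right side of \eqref{eq:cor2} is strictly below $\delta+4\sigma_z^2(r+E)$. This is the guarantee given by \eqref{eq:qagg}, which at $E=\eta r$ is in turn below the square of \eqref{eq:zcj}.

The gain over \eqref{eq:zcj} comes partly from a sharper analysis and partly from a better denoiser. The next result separates the two.

\begin{theorem}\label{thm:ml}
Under AWGN, let $\xvh_{\rm ML}\in\argmin_{\cv\in\Cc}\|\yv-\cv\|_2$ and $d_{\rm ML}=\sigma_z\rho+\sqrt{\sigma_z^2\rho^2+\delta}$. For every $\xv\in\Bc$, with probability at least $1-2\eps$,
\[
\frac1{\sqrt n}\|\xv-\xvh_{\rm ML}\|_2\le d_{\rm ML}+(1+\sqrt2)\,\sigma_z\sqrt{2E}.
\]
Conversely, for fixed $r>0$, $\delta\ge0$ and $d<d_{\rm ML}$, there are codes of rate $nr/\ln 2$ and signals $\xv\in\Bc$ for which the left side exceeds $d$ with probability tending to one.
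\end{theorem}

Since $d_{\rm ML}\le\sqrt\delta+2\sigma_z\sqrt{2r}$ and $1+\sqrt2<4$, Theorem~\ref{thm:ml} implies \eqref{eq:zcj}. At $\delta=0$ we have $d_{\rm ML}^2=4V(r,0,0)$, so the ML denoiser loses 6 dB in the worst case, at every rate.

We turn to Poisson noise, $W_x=\Poiss(\alpha x)$. For intensities bounded away from zero, \cite[Theorems 2 and 3]{zcj} give an excess error of order $\sqrt{R/(n\alpha)}$.

\begin{theorem}\label{thm:poisson}
For Poisson noise with $\Xc=[0,x_{\max}]$,
\begin{equation}\label{eq:poisson}
V(r,\delta,E)\le\delta+\frac{2x_{\max}}{\alpha}\big(\sqrt r+\sqrt E\big)^2=\lim_{t\downarrow0}\frac{V(tr,t\delta,tE)}{t}.
\end{equation}
Hence, for every code of rate $R>0$ and distortion $\delta$ and every $\eta>0$, there is a denoiser such that, for all $\xv\in\Bc$ and with probability at least $1-2^{-\eta R}$,
\[
\frac1n\|\xv-\xvh\|_2^2\le\delta+(2\ln2)\,x_{\max}(1+\sqrt\eta)^2\,\frac{R}{n\alpha}.
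\]
\end{theorem}

\begin{remark}
The equality in \eqref{eq:poisson} and Theorem~\ref{thm:main}(b) show that neither coefficient in the last bound can be lowered. All our converses concern the worst code of a given rate and distortion. A particular code may allow a smaller error.
\end{remark}

\section{Zero-shot compression-based denoising}

So far the code was fixed before seeing $\yv$. The extension to codes learned from $\yv$ is raised as an open direction in~\cite{zcj}. We treat it by charging for the description of the decoder.

Let $\Cc_\infty\subset\R^n$ be a nonempty countable set, with integer description lengths $L(\cv)$ satisfying $\sum_{\cv}2^{-L(\cv)}\le1$. For example, $\Cc_\infty$ may contain all outputs of all decoder networks with quantized weights, with $L$ counting the bits of the weights and of the latent code.

\begin{theorem}\label{thm:zs}
Consider AWGN. Let $n\ge2$ and $\eps\in(0,1)$, and suppose that $\Delta:=\sqrt{\ln(n/\eps)/n}\le1$. There is a randomized denoiser, depending only on $(\Cc_\infty,L)$, $\sigma_z$ and $\eps$, such that for every $\xv\in\R^n$, with probability at least $1-2\eps$,
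\[
\frac1n\|\xv-\xvh\|_2^2\le\sigma_z^2\inf_{\cv\in\Cc_\infty}\Big(1-2^{-2L(\cv)/n}\frac{\sigma_z^2}{\sigma_z^2+\|\xv-\cv\|_2^2/n}\Big)+44\,\sigma_z^2\Delta.
\]
\end{theorem}

The infimum runs over all decoders and all operating points, so it covers any decoder trained on $\yv$. The denoiser in this theorem uses the whole family $\Cc_\infty$. It is not the gradient-trained algorithm of~\cite{zcj}, about which we make no claim.

\section{Numerical comparison}

Table~\ref{tab} evaluates the four AWGN guarantees at three operating points.

\begin{table}[h]
\centering
\caption{Guaranteed squared error per symbol as $E\to0$, in units of $\sigma_z^2$. The noisy input has error $1$.}\label{tab}
\begin{tabular}{cccccc}
\toprule
$R/n$ & $\delta/\sigma_z^2$ & ML, bound \eqref{eq:zcj} & ML, Theorem~\ref{thm:ml} & $Q$-aggregate \eqref{eq:qagg} & Optimal, Theorem~\ref{thm:awgn}\\
\midrule
0.10 & 0.10 & 1.13 & 0.70 & 0.38 & \textbf{0.21}\\
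0.25 & 0 & 1.39 & 1.17 & 0.69 & \textbf{0.29}\\
0.50 & 0.25 & 4.69 & 2.47 & 1.64 & \textbf{0.60}\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}

We have determined the best denoising guarantee implied by the rate and distortion of a code, for every memoryless channel and every error exponent, and computed it for Gaussian noise. The optimal denoiser solves a convex program over functions, and we do not give an efficient algorithm for it. Whether its error can be approached with polynomially many calls to an encoder and a decoder is left open.

\appendix
\section{Proofs}\label{app}

In all proofs for AWGN we rescale so that $\sigma_z=1$.

\subsection{Auxiliary lemmas}

The first lemma reduces a problem of length $n$ to a single symbol. The second is used for Gaussian noise.

\begin{lemma}\label{lem:single}
Let $\Xv$ take finitely many values in $\Bc$. Let $\Yv$ be jointly distributed with $\Xv$, and suppose that $E':=\frac1n\E\,\KL(P_{\Yv\mid\Xv}\|W_{\Xv})$ is finite. Then $\mmse(\Xv\mid\Yv)\le nV(r,\delta,E')$.
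\end{lemma}

\begin{lemma}\label{lem:transport}
Let $A$ be a real random variable with finite second moment and finite conditional differential entropy $h(A\mid S)$. Let $G\sim\Nc(0,1)$ be independent of $S$. Suppose that, given $S$, both $A$ and $G$ are nondecreasing functions of the same real random variable. Then
\[
\E[AG]\ge\frac{\ex^{h(A\mid S)}}{\sqrt{2\pi\ex}}.
\]
\end{lemma}

\subsubsection{Proof of Lemma \ref{lem:single}}
\begin{proof}
Let $\Cv$ be the codeword nearest to $\Xv$, with ties broken by a fixed rule. Let $T$ be uniform on $\{1,\dots,n\}$ and independent of $(\Xv,\Yv)$. Put $U=(T,Y^{T-1})$, where $Y^{i-1}=(Y_1,\dots,Y_{i-1})$. Then $\E(X_T-C_T)^2\le\delta$, and
\[
nr\ge I(\Cv;\Yv)=\sum_iI(\Cv;Y_i\mid Y^{i-1})\ge\sum_iI(C_i;Y_i\mid Y^{i-1})=nI(C_T;Y_T\mid U).
\]
By the chain rule and the convexity of divergence,
\[
nE'=\sum_i\E\,\KL(P_{Y_i\mid\Xv,Y^{i-1}}\|W_{X_i})\ge n\,\E\,\KL(P_{Y_T\mid U,C_T,X_T}\|W_{X_T}).
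\]
So $(U,C_T,X_T,Y_T)$ is feasible for $V(r,\delta,E')$. Finally,
\[
\mmse(\Xv\mid\Yv)\le\sum_i\mmse(X_i\mid Y_i,Y^{i-1})=n\mmse(X_T\mid Y_T,U).\qedhere
\]
\end{proof}

\subsubsection{Proof of Lemma \ref{lem:transport}}
\begin{proof}
Let $\omega$ denote the claimed lower bound, so that $h(A/\omega\mid S)=\frac12\ln(2\pi\ex)$. Talagrand's inequality~\cite{talagrand} states that the squared quadratic Wasserstein distance from a law $P$ to $\Nc(0,1)$ is at most $2\KL(P\|\Nc(0,1))$. Given $S$, the pair $(A/\omega,G)$ is a monotone coupling, and monotone couplings are optimal on the line. Averaging over $S$ gives
\[
\E(A/\omega-G)^2\le2\,\E\,\KL\big(P_{A/\omega\mid S}\|\Nc(0,1)\big)=\E(A/\omega)^2-1.
\]
Expanding the left side yields $\E[AG]\ge\omega$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(a)}
\begin{proof}
Let $K$ be a closed ball containing $\Bc$, and let $\mathcal D$ be the set of denoisers with values in $K$. For $\lambda>0$, put $F_{\xv}(\phi)=\E_{\xv}\exp(\lambda\|\xv-\phi(\yv)\|_2^2)$ and
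\[
\Lambda(\lambda)=\sup_{E'\ge0}\{\lambda V(r,\delta,E')-E'\}.
\]

\emph{Step 1: A fixed prior.} Let $\pi$ be a finitely supported prior on $\Bc$. For each $\yv$ with $\sum_{\xv}\pi(\xv)p(\yv\mid\xv)>0$, let $\phi(\yv)$ minimize the strictly convex and coercive function
\[
\uv\mapsto\sum_{\xv}\pi(\xv)p(\yv\mid\xv)\exp(\lambda\|\xv-\uv\|_2^2).
\]
For other $\yv$, let $\phi(\yv)$ be a fixed point of $K$. The minimizer is continuous in the weights $\pi(\xv)p(\yv\mid\xv)$, so $\phi$ is measurable. The gradient vanishes at the minimizer:
\begin{equation}\label{eq:foc}
\sum_{\xv}\pi(\xv)p(\yv\mid\xv)\exp(\lambda\|\xv-\phi(\yv)\|_2^2)\,(\xv-\phi(\yv))=0.
\end{equation}
In particular, $\phi\in\mathcal D$. Let $\bar F=\sum_{\xv}\pi(\xv)F_{\xv}(\phi)$, and let $(\Xv,\Yv)$ have the tilted law $\tilde P$ with density
\[
\bar F^{-1}\pi(\xv)p(\yv\mid\xv)\exp(\lambda\|\xv-\phi(\yv)\|_2^2).
\]
Equation \eqref{eq:foc} says that $\phi(\Yv)=\E[\Xv\mid\Yv]$ under $\tilde P$. Computing the divergence of $\tilde P$ from the untilted law in two ways gives
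\[
\lambda\mmse(\Xv\mid\Yv)-\ln\bar F=\KL(\tilde P_{\Xv}\|\pi)+nE',\qquad nE':=\E\,\KL(\tilde P_{\Yv\mid\Xv}\|W_{\Xv}).
\]
Hence $E'$ is finite, and Lemma~\ref{lem:single} gives $\ln\bar F\le n\lambda V(r,\delta,E')-nE'\le n\Lambda(\lambda)$.

\emph{Step 2: All signals at once.} Take a probability measure equivalent to the dominating measure on $\R^n$. In its $L^2$ space, $\mathcal D$ is closed, convex and bounded, hence weakly compact. Each $F_{\xv}$ is convex on $\mathcal D$, and it is norm continuous by bounded convergence. It is therefore weakly lower semicontinuous. The function $\sum_{\xv}\pi(\xv)F_{\xv}(\phi)$ is linear in $\pi$, so the minimax theorem~\cite{sion} and Step 1 give
\begin{equation}\label{eq:moment}
\min_{\phi\in\mathcal D}\sup_{\xv\in\Bc}F_{\xv}(\phi)=\sup_\pi\min_{\phi\in\mathcal D}\sum_{\xv}\pi(\xv)F_{\xv}(\phi)\le\ex^{n\Lambda(\lambda)}.
\end{equation}
The same argument applies to $\E_{\xv}\|\xv-\phi(\yv)\|_2^2$, with Step 1 replaced by Lemma~\ref{lem:single} at $E'=0$. This proves the bound in expectation.

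\emph{Step 3: Choice of $\lambda$.} Let $v=V(r,\delta,E)$, which we may assume finite. Since $E>0$, the nonnegative concave function $V(r,\delta,\cdot)$ is then finite everywhere. It has a supergradient $s\ge0$ at $E$, so $V(r,\delta,E')\le v+s(E'-E)$ for all $E'\ge0$.

If $s>0$, take $\lambda=1/s$. Then $\Lambda(\lambda)\le\lambda v-E$. By Markov's inequality, the minimizer in \eqref{eq:moment} satisfies $\P_{\xv}(\|\xv-\phi(\yv)\|_2^2>nv)\le\ex^{-nE}=\eps$.

If $s=0$, then $\Lambda(\lambda)\le\lambda v$ for all $\lambda$. The sets $\{\phi\in\mathcal D:\sup_{\xv}F_{\xv}(\phi)\le\ex^{n\lambda v}\}$ are nonempty and weakly compact, and they decrease in $\lambda$ by Jensen's inequality. A denoiser in their intersection has $\|\xv-\phi(\yv)\|_2^2\le nv$ almost surely, for every $\xv\in\Bc$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(b)}
\begin{proof}
Take a feasible law with MMSE above $v$. With a small probability $\gamma>0$, time-share it with a law in which $X=C$ is constant and $Y\sim W_X$. We obtain a law with
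\[
I(C;Y\mid U)<r,\quad \E(X-C)^2\le(1-\gamma)\delta,\quad \E\,\KL(P_{Y\mid U,C,X}\|W_X)\le(1-\gamma)E,
\]
and $\mmse(X\mid Y,U)>v'$ for some $v'>v$. Call two vectors \emph{close} if their squared distance is less than $2nv'$.

\emph{Step 1: A random code.} Let $M=\lfloor\ex^{nr}\rfloor$. Draw $\Uv$ with i.i.d.\ letters from $P_U$. Given $\Uv$, draw $\Cv_1,\dots,\Cv_M$ independently, letter by letter from $P_{C\mid U}$. Write $\Omega=(\Uv,\Cv_1,\dots,\Cv_M)$. Draw $J$ uniformly from $\{1,\dots,M\}$, and then draw $(\Xv,\Yv)$ letter by letter from $P_{X,Y\mid U,C}$ given $(\Uv,\Cv_J)$. The letters of $(\Uv,\Cv_J,\Xv,\Yv)$ are i.i.d.\ copies of $(U,C,X,Y)$.

\emph{Step 2: Two posterior samples are far apart.} Let $(J',\Xv')$ be a conditionally independent copy of $(J,\Xv)$ given $(\Omega,\Yv)$. We claim that
\begin{equation}\label{eq:far}
\P(\Xv\text{ and }\Xv'\text{ are close})\to0.
\end{equation}
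Since $I(C;Y\mid U)$ is finite, we can define
\[
L_j=\prod_{i=1}^n\frac{dP_{Y\mid U=U_i,C=C_{j,i}}}{dP_{Y\mid U=U_i}}(Y_i),\qquad \bar L=\frac1M\sum_{j=1}^ML_j.
\]
Let $\P_0$ be the law under which, given $\Omega$, the vector $\Yv$ is drawn letter by letter from $P_{Y\mid U}$. The true law of $(\Omega,\Yv)$ has density $\bar L$ with respect to $\P_0$, and $\P(J=j\mid\Omega,\Yv)=L_j/(M\bar L)$. Fix $\zeta\in(0,1)$. Then $\P(\bar L<\zeta)\le\zeta$. Also,
\[
\P(J'=J,\ \bar L\ge\zeta)=\E\Big[\frac{L_J}{M\bar L}\mathbf 1\{\bar L\ge\zeta\}\Big]\le\zeta+\P(L_J>\zeta^2M)=\zeta+o(1),
\]
because $\frac1n\ln L_J\to I(C;Y\mid U)<r$ in probability.

For $j\ne j'$, draw two vectors independently, letter by letter from $P_{X\mid U,C,Y}$, given $(\Uv,\Cv_j,\Yv)$ and $(\Uv,\Cv_{j'},\Yv)$ respectively. Let $b_{jj'}$ be the conditional probability that they are close. Then
\[
\P(\text{close},\ J'\ne J,\ \bar L\ge\zeta)=\E_0\Big[\mathbf 1\{\bar L\ge\zeta\}\sum_{j\ne j'}\frac{L_jL_{j'}b_{jj'}}{M^2\bar L}\Big]\le\frac1\zeta\E_0[L_1L_2b_{12}].
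\]
By Bayes' rule, $L_1L_2\,d\P_0$ is a probability law under which $(\Uv,\Yv)$ has i.i.d.\ letters from $P_{U,Y}$, and $\Cv_1,\Cv_2$ are conditionally independent with letters from $P_{C\mid U,Y}$. So $\E_0[L_1L_2b_{12}]$ is the probability that $n$ i.i.d.\ copies of $(X-X')^2$ sum to less than $2nv'$, where $X$ and $X'$ are conditionally i.i.d.\ given $(U,Y)$. This probability tends to zero, since $\E(X-X')^2=2\mmse(X\mid Y,U)>2v'$. As $\zeta$ is arbitrary, \eqref{eq:far} follows.

\emph{Step 3: Fixing the code.} Define
\[
\ell=\sum_{i=1}^n\ln\frac{dP_{Y\mid U=U_i,C=C_{J,i},X=X_i}}{dW_{X_i}}(Y_i),\qquad
\mathcal G=\big\{\|\Xv-\Cv_J\|_2^2\le n\delta,\ \ell\le n(1-\gamma/2)E\big\}.
\]
By the law of large numbers, $\P(\mathcal G)\to1$. (If $\delta=0$ or $E=0$, the corresponding sum vanishes almost surely.) For each $n$, we can thus fix a value of $\Omega$ such that the conditional probabilities of $\mathcal G^c$ and of the event in \eqref{eq:far} tend to zero. From now on we condition on this value. Let $\Qc_n$ be the set $\Bc$ of this codebook, encoded by nearest codewords.

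\emph{Step 4: Every denoiser fails.} Fix a deterministic denoiser $\phi$. Let $\mathcal A=\{\|\Xv-\phi(\Yv)\|_2^2\le nv\}$ and $H=\P(\mathcal A\mid\Yv)$. Choose an integer $k$ with $(k-1)v'>kv$. If $\xv_1,\dots,\xv_k$ all lie within squared distance $nv$ of a point $\uv$, then
\[
\sum_{i<j}\|\xv_i-\xv_j\|_2^2\le k\sum_i\|\xv_i-\uv\|_2^2\le k^2nv<\binom k2\,2nv',
\]
so two of them are close. Applying this to $k$ independent posterior samples gives
\[
\P(\mathcal A)^k\le\E H^k\le\binom k2\P(\Xv\text{ and }\Xv'\text{ are close})=o(1),
\]
uniformly in $\phi$.

Let $\P^*$ keep the law of $(J,\Xv)$ and draw $\Yv$ from the true channel $W_{\Xv}$. Then $d\P/d\P^*=\ex^\ell$, and $\Xv\in\Qc_n$ on $\mathcal G$. Therefore
\[
\sup_{\xv\in\Qc_n}\P_{\xv}\big(\|\xv-\phi(\yv)\|_2^2>nv\big)\ge\P^*(\mathcal A^c\cap\mathcal G)\ge\ex^{-n(1-\gamma/2)E}(1-o(1)).
\]
The last inequality is uniform in $\phi$, so it survives averaging over the seed of a randomized denoiser. Both assertions follow.
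\end{proof}

\subsection{Proof of Theorem \ref{thm:awgn}}
\begin{proof}
Let $V^*$ denote the maximum in \eqref{eq:VG}, and write $w=\sqrt{s^2+(q-b)^2}$.

\emph{Step 1: $V\ge V^*$.} Given a feasible $(a,b,s)$, let $\xi_1,\xi_2,\xi_3$ be i.i.d.\ $\Nc(0,1)$, let $U$ be constant, and set
\begin{equation}\label{eq:model}
C=(a+w\rho/\kappa)\xi_1,\qquad X=C+q\xi_2,\qquad Z^*=-a\xi_1-b\xi_2+s\xi_3,\qquad Y=X+Z^*.
\end{equation}
Define the standard normal variables
\[
G_2^*=\xi_3,\qquad G_1^*=\frac{(q-b)\xi_2+s\xi_3}{w},\qquad G_0^*=\rho\xi_1+\kappa G_1^*.
\]
Then $Y=(w/\kappa)G_0^*$, so $I(C;Y)\le I(\xi_1;G_0^*)=r$. We have $\E(X-C)^2=\delta$, and the divergence in \eqref{eq:feasible} is at most $\frac12(a^2+b^2+s^2-1-\ln s^2)\le E$. Since $\E[Z^*G_0^*]=m(a,b,s)$,
\[
\mmse(X\mid Y)=\mmse(Z^*\mid G_0^*)=a^2+b^2+s^2-m(a,b,s)^2.
\]

\emph{Step 2: Four correlation bounds.} To prove $V\le V^*$, take any law satisfying \eqref{eq:feasible}, and let $D$ be its divergence. By compactness, $V^*$ is upper semicontinuous in $(r,\delta,E)$. After increasing these parameters slightly, we may therefore assume that $r>0$, $q>0$ and $D<E$.

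Put $Z=Y-X$, $S_0=U$, $S_1=(U,C)$ and $S_2=(U,C,X)$. Since $D$ is finite, $\E Z^2$ is finite by the Donsker--Varadhan inequality. Moreover, $Y$ has a conditional density and finite conditional entropy given each $S_k$. Let $\omega_k=\ex^{h(Y\mid S_k)}/\sqrt{2\pi\ex}$ and $s=\omega_2$. Then
\[
2D=\E Z^2-1-\ln s^2,\qquad \omega_1/\omega_0=\ex^{-I(C;Y\mid U)}\ge\kappa.
\]
Consequently $\Sigma:=2E+1+\ln s^2>\E Z^2\ge s^2$, where the last inequality is the Gaussian maximum entropy bound.

Let $G_k=\Phi^{-1}(F_k(Y))$, where $F_k$ is the conditional distribution function of $Y$ given $S_k$, and $\Phi$ is the standard normal one. Each $G_k$ is standard normal and independent of $S_k$. For $k=1,2$,
\[
I(G_0;S_k)=I(G_0;S_k\mid S_0)\le I(Y;S_k\mid S_0)=\ln(\omega_0/\omega_k).
\]
Given $S_k$, the variables $Y$, $G_0$ and $G_k$ are nondecreasing functions of $Y$. Lemma~\ref{lem:transport} with $A=Y$ and with $A=G_0$ therefore gives $\E[G_kY]\ge\omega_k$ and $\E[G_kG_0]\ge\omega_k/\omega_0$.

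Let $\gamma=\E[G_1G_2]$. Since $G_1$ is independent of $C$ and $G_2$ is independent of $(C,X)$, we have $\E[G_2X]=0$ and
\[
\E[G_1X]=\E[(G_1-\gamma G_2)(X-C)]\le q\sqrt{1-\gamma^2}.
\]
Combining these facts,
\begin{equation}\label{eq:four}
\E[G_2Z]\ge s,\quad \E[G_1Z]\ge\omega_1-q\sqrt{1-\gamma^2},\quad \E[G_0G_1]\ge\kappa,\quad \E[G_0G_2]\ge\frac{\kappa s}{\omega_1}.
\end{equation}

\emph{Step 3: A dual bound.} Let $\bar m=\E[ZG_0]$. For any $t,\mu,\nu\ge0$,
\begin{align}
\Sigma+2t\bar m+t^2&\ge\E(Z+tG_0)^2\nonumber\\
&\ge2\E\big[(Z+tG_0)(\mu G_1+\nu G_2)\big]-\E(\mu G_1+\nu G_2)^2\nonumber\\
&\ge2\mu t\kappa+2\nu s-\mu^2-\nu^2+2\Big(\mu\omega_1+\frac{\nu t\kappa s}{\omega_1}\Big)-2\mu\big(q\sqrt{1-\gamma^2}+\nu\gamma\big)\nonumber\\
&\ge2\mu t\kappa+2\nu s-\mu^2-\nu^2+4\sqrt{\mu\nu t\kappa s}-2\mu\sqrt{q^2+\nu^2}=:\Psi.\label{eq:dual}
\end{align}
The third line uses \eqref{eq:four}. The fourth uses the AM--GM and Cauchy--Schwarz inequalities.

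\emph{Step 4: A Gaussian law attains the dual bound.} Keep $s$ and $\Sigma$ as above. For $0\le b\le b_0:=\min(q,\sqrt{\Sigma-s^2})$, set $a=\sqrt{\Sigma-s^2-b^2}$. Each such $(a,b,s)$ is feasible in \eqref{eq:VG}. Consider the equation
\begin{equation}\label{eq:root}
\rho b=\kappa a\Big(\frac{q-b}{w}-\frac{qs^2}{w^3}\Big).
\end{equation}
At $b=0$, the left side is zero and the right side is $\kappa aq^3/w^3>0$. At $b=b_0$, the left side is positive and the right side is not. So there is a root $b\in(0,b_0)$. Fix it, write $m^*=m(a,b,s)$, and choose
\[
t=\frac a\rho,\qquad\nu=\frac{qs}{q-b},\qquad\mu=\frac{t\kappa\nu s}{w^2}.
\]
These numbers are positive, and \eqref{eq:root} reads $(t\kappa-\mu)(q-b)/w=b$.

Now run the chain \eqref{eq:dual} for the starred variables of Step 1, with $(m^*,w,s/w)$ in place of $(\bar m,\omega_1,\gamma)$. Every line is an equality:
\begin{itemize}
\item $\E(Z^*)^2=\Sigma$.
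\item $Z^*+tG_0^*=\mu G_1^*+\nu G_2^*$. The coefficients of $\xi_1$ agree because $t\rho=a$, those of $\xi_2$ by \eqref{eq:root}, and those of $\xi_3$ because $s+sb/(q-b)=\nu$.
\item The four relations \eqref{eq:four} are equalities, by direct computation from \eqref{eq:model}.
\item $\mu w=\nu t\kappa s/w$, and $(\sqrt{1-\gamma^2},\gamma)=(q-b,s)/w$ is proportional to $(q,\nu)$.
\end{itemize}
Hence $\Psi=\Sigma+2tm^*+t^2$. Comparing with \eqref{eq:dual} gives $\bar m\ge m^*$.

\emph{Step 5: Conclusion.} The estimate $Y-\bar mG_0$ is a function of $(Y,U)$, so
\[
\mmse(X\mid Y,U)\le\E(Z-\bar mG_0)^2\le\Sigma-\bar m^2.
\]
If $m^*\ge0$, this is at most $\Sigma-(m^*)^2\le V^*$. If $m^*<0$, consider the points $\big(ua,ub,\sqrt{\Sigma-u^2(a^2+b^2)}\big)$ for $u\in[0,1]$. They have squared norm $\Sigma$ and third coordinate at least $s$, so they are feasible. The function $m$ is positive at $u=0$ and negative at $u=1$. It vanishes in between, which gives $V^*\ge\Sigma$. In both cases $\mmse(X\mid Y,U)\le V^*$.

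When $E=0$, the only feasible point is $(0,0,1)$, and $V^*=1-\kappa^2/(1+q^2)$.
\end{proof}

\subsection{Proof of Corollary \ref{cor}}
\begin{proof}
It suffices to bound the objective in \eqref{eq:VG}. For a feasible point, let $\zv=(-a,-b,s)$ and $\uv=(\rho,\kappa(q-b)/w,\kappa s/w)$. Then $\uv$ is a unit vector and $m=\langle\zv,\uv\rangle$. So the objective equals $\|\Pi\zv\|_2^2$, where $\Pi$ is the projection onto $\uv^\perp$. Let $s_0=\min(s,1)$ and $\zv_0=(0,0,s_0)$. Since $s^2-1-\ln s^2\ge(s-1)^2$, we have $\|\zv-\zv_0\|_2\le\sqrt{2E}$.

Because $s^2/w^2\ge s_0^2/(s_0^2+q^2)$,
\[
\|\Pi\zv_0\|_2^2=s_0^2\Big(1-\frac{\kappa^2s^2}{w^2}\Big)\le\rho^2s_0^2+\kappa^2\frac{s_0^2q^2}{s_0^2+q^2}\le1-\frac{\kappa^2}{1+q^2}.
\]
The triangle inequality gives \eqref{eq:cor1}.

The vectors $\bm v_1=(0,-s,q-b)/w$ and $\bm v_2=(-\kappa,\rho(q-b)/w,\rho s/w)$ form an orthonormal basis of $\uv^\perp$. We have $|\langle\zv,\bm v_1\rangle|=qs/w\le q$ and $|\langle\zv,\bm v_2\rangle|\le|\langle\zv_0,\bm v_2\rangle|+\sqrt{2E}\le\rho+\sqrt{2E}$. This gives \eqref{eq:cor2}.
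\end{proof}

\subsection{Proof of Theorem \ref{thm:ml}}
\begin{proof}
Write $\yv=\xv+\zv$. For $\cv\in\Cc$, let $\uv_{\cv}$ be the unit vector in the direction of $\cv-\xv$, chosen arbitrarily if $\cv=\xv$. Let $T=\max_{\cv}\langle\zv,\uv_{\cv}\rangle$ and $\tau=\E T\ge0$. The codebook $\{\tau\uv_{\cv}\}$ describes $\zv$ with expected squared error $n-\tau^2$. By the Gaussian rate-distortion converse, this is at least $n\ex^{-2r}$. Hence $\tau\le\sqrt n\rho$.

Let $t=\sqrt{2E}$, and let $\tilde\cv$ be a codeword nearest to $\xv$. The function $T$ is $1$-Lipschitz in $\zv$. By Gaussian concentration, with probability at least $1-2\eps$,
\[
T\le\sqrt n(\rho+t)\qquad\text{and}\qquad-\langle\zv,\uv_{\tilde\cv}\rangle\le\sqrt n\,t.
\]
Put $\hat d=\|\xv-\xvh_{\rm ML}\|_2/\sqrt n$. As in~\cite{zcj}, we expand $\|\yv-\xvh_{\rm ML}\|_2^2\le\|\yv-\tilde\cv\|_2^2$. On the event above, this gives $\hat d^2\le\delta+2\hat d(\rho+t)+2t\sqrt\delta$. Therefore
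\[
\hat d\le\rho+t+\sqrt{(\rho+t)^2+(\sqrt\delta+t)^2}\le d_{\rm ML}+(1+\sqrt2)t.
\]

For the converse, choose $d'$ with $\max(d,\sqrt\delta)<d'<d_{\rm ML}$. Then $d'^2-2d'\rho'<\delta$ for some $\rho'\in(0,\rho)$. Let $\xv=\bm0$. Take one codeword $\tilde\cv$ of norm $\sqrt{n\delta}$, and $\lfloor\ex^{nr}\rfloor-1$ independent uniform codewords on the sphere of radius $d'\sqrt n$. The cap of directions whose cosine with $\zv$ is at least $\rho'$ has measure $(1-\rho'^2)^{n/2}\ex^{o(n)}$, which is exponentially larger than $\ex^{-nr}$. So, with probability tending to one, some random codeword $\cv$ has its direction in this cap, and
\[
\tfrac1n\big(\|\yv-\cv\|_2^2-\|\yv-\tilde\cv\|_2^2\big)\le d'^2-2d'\rho'-\delta+o(1)<0.
\]
Then $\hat d=d'>d$. By averaging, the same holds for some deterministic sequence of codebooks.
\end{proof}

\subsection{Proof of Theorem \ref{thm:poisson}}
\begin{proof}
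\emph{Upper bound.} Take a law satisfying \eqref{eq:feasible} and an integer $N>\alpha x_{\max}$. Place each of the $Y$ counts independently and uniformly in one of $N$ slots, and let $Y_1,\dots,Y_N$ be the slot totals. When $Y\sim W_x$, these totals are i.i.d.\ $\Poiss(\alpha x/N)$. Let $T$ be an independent uniform slot, and put
\[
S=(U,T,Y^{T-1}),\qquad B=\mathbf 1\{Y_T>0\},\qquad\beta=\alpha x_{\max}/N,
\]
\[
a_0=\E[B\mid S],\qquad a_1=\E[B\mid S,C],\qquad b=\E[1-\ex^{-\alpha X/N}\mid S,C]\le\beta.
\]
Let $\mathrm{kl}$ denote the binary divergence. The chain rule and data processing give
\[
\E\,\mathrm{kl}(a_1\|a_0)=I(C;B\mid S)\le\frac rN,\qquad
\E\,\mathrm{kl}\big(\E[B\mid S,C,X]\,\big\|\,1-\ex^{-\alpha X/N}\big)\le\frac EN.
\]
By joint convexity, the second bound implies $\E\,\mathrm{kl}(a_1\|b)\le E/N$.

For $p,p'\in[0,1]$, restricting the following integral to $u\le\beta$ shows that
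\[
\mathrm{kl}(p\|p')=\int_{p'}^{p}\frac{p-u}{u(1-u)}\,du\ge\frac{(p\wedge\beta-p'\wedge\beta)^2}{2\beta}.
\]
By the triangle inequality through $a_1\wedge\beta$,
\[
\|b-a_0\wedge\beta\|_{L^2}\le\sqrt{2\beta/N}\,\big(\sqrt r+\sqrt E\big).
\]
Let $\hat X=(N/\alpha)(a_0\wedge\beta)$. It is a function of $S$, hence a randomized function of $(Y,U)$. Also, $|(N/\alpha)b-\E[X\mid S,C]|\le\alpha x_{\max}^2/(2N)$. Therefore
\begin{align*}
\mmse(X\mid Y,U)\le\E(X-\hat X)^2&=\mmse(X\mid S,C)+\E\big(\E[X\mid S,C]-\hat X\big)^2\\
&\le\delta+\Big(\sqrt{\frac{2x_{\max}}{\alpha}}\big(\sqrt r+\sqrt E\big)+\frac{\alpha x_{\max}^2}{2N}\Big)^2.
\end{align*}
Letting $N\to\infty$ proves the inequality in \eqref{eq:poisson}. The bound is homogeneous of degree one in $(r,\delta,E)$, so it also bounds $V(tr,t\delta,tE)/t$.

\emph{Lower bound on the limit.} Fix $x_0\in(0,x_{\max})$, and let $\xi,\zeta$ be independent uniform signs. For small $t$, put $u_1=\sqrt{2x_0tr/\alpha}$ and $u_2=\sqrt{2x_0tE/\alpha}$. Let $U$ be constant, and set
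\[
C=x_0+(u_1+u_2)\xi,\qquad X=C+\sqrt{t\delta}\,\zeta,\qquad Y\sim\Poiss\big(\alpha(X-u_2\xi)\big).
\]
As $x,x'\to x_0$, we have $\KL(W_x\|W_{x'})=(1+o(1))\,\alpha(x-x')^2/(2x_0)$. So the divergence in \eqref{eq:feasible} is at most $(1+o(1))tE$, and
\[
I(C;Y)\le I(\xi;Y\mid\zeta)\le\E\,\KL\big(W_{x_0+u_1\xi+\sqrt{t\delta}\zeta}\,\big\|\,W_{x_0+\sqrt{t\delta}\zeta}\big)=(1+o(1))tr.
\]
For any $\gamma>0$ and small $t$, this law is thus feasible for $(1+\gamma)(tr,t\delta,tE)$.

The variable $(X-x_0)/\sqrt t$ is a fixed function of $(\xi,\zeta)$, and the joint law of $(\xi,\zeta)$ and $Y$ converges in total variation to a product law. Hence $\mmse(X\mid Y)/t$ tends to the variance of this variable, which is $\delta+(2x_0/\alpha)(\sqrt r+\sqrt E)^2$. Letting $\gamma\downarrow0$ and $x_0\uparrow x_{\max}$ proves the equality in \eqref{eq:poisson}. The last assertion is Theorem~\ref{thm:main}(a) with $E=\eta r$.
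\end{proof}

\subsection{Proof of Theorem \ref{thm:zs}}
\begin{proof}
We use the standard splitting of a Gaussian observation. Draw $\bm g\sim\Nc(\bm0,I_n)$ independently of $\yv$, and put $\yv'=\yv+\sqrt\Delta\,\bm g$ and $\yv''=\yv-\bm g/\sqrt\Delta$. These are independent observations of $\xv$, with noise variances $1+\Delta$ and $1+1/\Delta$.

For $R\in\{0,\dots,n^2\}$, the set $\Cc_R=\{\cv:L(\cv)\le R\}$ has at most $2^R$ elements. For each nonempty $\Cc_R$ and each $j\in\{1,\dots,n\}$, apply to $\yv'$ the denoiser of Corollary~\ref{cor} with codebook $\Cc_R$, distortion $\delta_j=n/j-1$ and noise variance $1+\Delta$. Together with $\yv'$ itself, this gives at most $n^4$ candidates. Let $\xvh$ be their $Q$-aggregate computed from $\yv''$.

Fix $\cv\in\Cc_\infty$. Put $d=\|\xv-\cv\|_2^2/n$, $v=1-2^{-2L(\cv)/n}/(1+d)$ and $\bar v=\min(1,v+1/n)$. We claim that, with probability at least $1-\eps$, some candidate $\tilde\xv$ satisfies
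\begin{equation}\label{eq:candidate}
\frac1n\|\xv-\tilde\xv\|_2^2\le(1+\Delta)\big(\sqrt{\bar v}+\sqrt{2E}\big)^2.
\end{equation}
If $L(\cv)>n^2$ or $1+d>n$, then $\bar v=1$, and $\tilde\xv=\yv'$ works by Gaussian concentration. Otherwise, take $R=L(\cv)$ and $j=\lfloor n/(1+d)\rfloor\ge1$. Then $\delta_j\ge d$ and
\[
\frac{1+\Delta}{1+\Delta+\delta_j}\ge\frac jn\ge\frac1{1+d}-\frac1n,
\]
so \eqref{eq:candidate} follows from \eqref{eq:cor1}.

Since $E\le\Delta^2$ and $1/n\le\Delta\le1$, the right side of \eqref{eq:candidate} is at most $v+(6+4\sqrt2)\Delta$. Conditionally on $\yv'$, \eqref{eq:qagg} shows that, with probability at least $1-\eps$, aggregation adds at most
\[
\frac{4(1+1/\Delta)}{n}\ln\frac{n^4}{\eps}\le32\Delta.
\]
The total is less than $v+43.7\Delta$. Choosing $\cv$ with $v$ within $0.3\Delta$ of the infimum completes the proof.
\end{proof}

\end{document}
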